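# A CUBE-ROOT LAW FOR THE COST OF NOISE IN LOCAL SEARCH WITH SMALL NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a local optimum on a known, connected neighborhood graph can be found with $R$ exact function evaluations in the worst case, by any randomized algorithm. If the objective is instead observed with independent normal errors of standard deviation at most $\sigma$, then estimating each visited solution to within an indifference zone $\delta$ costs about $R\sigma^2/\delta^2$ observations. We show that $R+R^{1/3}\sigma^2/\delta^2$ expected observations suffice to find a $\delta$-local optimum, up to logarithmic factors and a factor equal to the largest neighborhood size. Our procedure, *Coarse Search with Memory*, needs no knowledge of the variances. We prove a matching lower bound, up to polylogarithmic factors, for every vertex-transitive neighborhood graph of polylogarithmic degree and diameter. The exponent $1/3$ therefore cannot be lowered.

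## 1 INTRODUCTION

A simulation model evaluates one design at a time, and it does so with error. An optimization algorithm must divide its observations between visiting more designs and learning more about each one.

Pichitlamken and Nelson (2001) studied this conflict for neighborhood search. Choosing the best neighbor reliably takes many observations, and effort spent on that choice is lost to the rest of the search. Their procedure, Sequential Selection with Memory, saves effort by retaining observations from earlier steps. It is designed for a single step, so it leaves open how much noise must add to the cost of the *whole* search.

We measure this cost against the best noise-free algorithm for the same neighborhood structure. Let $R$ be that algorithm's worst-case number of evaluations, and let $r=\sigma/\delta$. Replacing each evaluation by an accurate estimate takes about $Rr^2$ observations. We prove that

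$$R+R^{1/3}r^2$$

observations suffice on every connected neighborhood graph, up to logarithmic factors and a factor equal to the largest neighborhood size. For small neighborhoods, noise is thus essentially free until $r$ reaches $R^{1/3}$. On highly symmetric graphs of small degree and diameter we show that the bound is sharp at every noise level.

The saving comes from not selecting at most steps. Our procedure explores many solutions with crude estimates and remembers them all. It then makes a short run of accurate moves, which raises the incumbent above the uncertainty in all of these estimates at once.

Within the simulation literature, Hong and Nelson (2006) established asymptotic convergence to a local optimum. Zhang, Zheng and Lavaei (2023) obtained finite-sample costs under discrete convexity, and Nguyen et al. (2019) analyzed hill climbing with a selection at each step under convexity conditions on a graph. Eckman and Henderson (2018) showed that reusing search data can invalidate selection guarantees. We assume no shape for the objective, and our guarantee covers the entire run.

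Noise-free local search has its own literature. Aldous (1983) analyzed random sampling followed by hill climbing, and Llewellyn, Tovey and Trick (1989) used separators. Lower bounds from hidden paths were developed by Aldous (1983), Aaronson (2006), Zhang (2009) and Sun and Yao (2009). The bounds for general graphs of Santha and Szegedy (2004) and Brânzei, Choo and Recker (2024) are too weak for our comparison, so we prove the one that we need.

Two of our devices have precedents in smooth optimization with exact evaluations. Bubeck and Mikulincer (2020) use a short descent to overcome discretization error. Ou, Paudice and Wang (2027) follow random sampling and a short descent by exploring a component of good grid points. Their lower bounds, like ours, hide the exit of a path from a region and compare instances that share a prefix.

Section 2 defines the problem, and Section 3 presents the procedure and the main theorem. Section 4 gives lower bounds, Section 5 gives examples, and Section 6 lists open questions. The proofs are in the appendices.

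## 2 FRAMEWORK

The feasible solutions form a set $\Theta$ of size $n\ge2$. Neighbors are joined by the edges of a connected, undirected graph $G$ with maximum degree $\Delta$. Observations of solution $x$ are i.i.d. normal with mean $g(x)$ and variance $\sigma^2(x)\le\sigma^2$, and different solutions are simulated independently. The function $g$ is arbitrary and unknown.

Given $\delta>0$, we call $x$ a *$\delta$-local optimum* if $g(y)\le g(x)+\delta$ for every neighbor $y$. A procedure knows $G$, may randomize, and may simulate any solution at any time. It is *valid* if, for every $g$ and all such variances,

$$\Pr\{\text{report a }\delta\text{-local optimum}\}\ge1-\alpha, \tag{1}$$

where $0<\alpha\le1/3$. We count observations but not computation, and we compare two quantities.

- $N$ is the infimum, over valid procedures, of the worst-case expected number of observations.
- $R$ is the corresponding infimum for finding an exact local maximum of an integer-valued function from exact evaluations, with probability at least $2/3$.

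Throughout,

$$r=\sigma/\delta,\qquad \ell=\log_2n,\qquad \nu=\lceil\log_2(2n/\alpha)\rceil,$$

and $c_1,c_2,\dots$ are positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$, with $\alpha$ fixed.

## 3 PROCEDURE CSM

Coarse Search with Memory (CSM) maintains an incumbent $z$ and a region $U$ from which an ascent starting at $z$ cannot escape. Each round divides $U$ into parts and confines the search to one of them. A random sample of the parts sets a threshold, and a short accurate climb takes $z$ safely above it. Few parts have boundary solutions above the threshold, so those that $z$ could reach can be explored crudely. A second climb then traps $z$ inside a single part.

Let $U$ be a connected set of at least two solutions. A partition of $U$ is *balanced* if every part has at most $|U|/2$ elements. For a part $P$, define

$$
\begin{aligned}
b(P)&=\text{number of edges between }P\text{ and }U\setminus P\\
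\Gamma(P)&=\text{set of endpoints of these edges, on both sides.}
\end{aligned}
$$

Also define

$$
\begin{aligned}
\Phi(U)&=\min_{\text{balanced partitions}}\Big(\sum_Pb(P)^2\Big)^{1/2}\\
\Phi&=\max_U\Phi(U)\\
m&=\big\lceil(\Phi/\Delta)^{1/3}\big\rceil.
\end{aligned}
$$

Partitioning into single solutions gives $\Phi\le\Delta\sqrt n$. Taking $U$ to be a solution of degree $\Delta$ together with its neighbors gives $\Phi\ge\Delta/2$.

Estimates use the two-stage rule of Stein (1945). To estimate $g(x)$ with tolerance $\eta$, take $\nu+1$ observations and compute their sample variance $S^2$. Continue to a total of $\max\{\nu+1,\lceil3\nu S^2/\eta^2\rceil\}$ observations and average them.

Each solution can have a *coarse* estimate $Y(x)$, with tolerance $m\delta/4$, and a *fine* estimate $F(x)$, with tolerance $\delta/4$. The two use separate data. Each is computed when first needed and then retained, so no raw observations are stored.

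**Subroutine Lift($x$).** If $F(x)>F(z)$, set $z=x$. Then repeat the following $2m$ times. Let $y$ be a neighbor of $z$ with the largest $F$. If $F(y)\le F(z)+\delta/2$, stop the whole procedure and report $z$; otherwise set $z=y$.

**Procedure CSM**

1. *Initialization:* Set $U=\Theta$ and choose any $z$.
2. *Sampling:* Choose a balanced partition of $U$ that attains $B=\Phi(U)$. Mark each part $P$ independently with probability $b(P)/B$. If no part is marked, set $\theta=-\infty$. Otherwise, let $x$ maximize $Y$ over the sets $\Gamma(P)$ of the marked parts, set $\theta=Y(x)$, and call Lift($x$).
3. *Exploration:* To *open* a part $P$ is to obtain $Y$ on $\Gamma(P)$. Open the part containing $z$. Whenever $P$ is open and some $x\in\Gamma(P)$ has $Y(x)>\theta$, open the part containing $x$. When no more parts can be opened, let $x$ maximize $Y$ over the sets $\Gamma(P)$ of the open parts, and call Lift($x$).
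4. *Reduction:* Let $P$ be the part containing $z$. Replace $U$ by the connected component of $z$ within $P$, and go to *Sampling*.

If $z$ ever leaves $U$, or $U$ becomes a single solution, stop and report $z$. This happens only when some estimate misses its tolerance.

**Theorem 1.** *CSM satisfies (1), and its expected number of observations is at most*

$$c_1\,\nu\,\ell\,\big(\Phi+r^2\Delta^{2/3}\Phi^{1/3}\big).$$

If $\sigma>0$ is known, an estimate with tolerance $\eta$ can instead average $\lceil2\sigma^2\eta^{-2}\ln(2n/\alpha)\rceil$ observations. Each coarse estimate is then a single observation whenever $r\le m/\sqrt{32\ln(2n/\alpha)}$.

To compare CSM with an arbitrary noise-free algorithm, we need to know that no such algorithm does much better than $\Phi$.

**Proposition 1.** *For every connected $G$, we have $\Phi\le c_2\Delta\ell^6R$.*

Substituting this into Theorem 1 gives the main result.

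**Theorem 2.** *For every connected $G$ and every noise level, CSM achieves*

$$N\le c_3\,\Delta\,\nu\,\ell^7\big(R+r^2R^{1/3}\big).$$

## 4 LOWER BOUNDS

The bounds in this section hold even if the procedure is told that all variances equal $\sigma^2$.

**Proposition 2.** *For every connected $G$, we have $N\ge\max\{R,\ r^2/9\}$.*

**Corollary 1.** *If $\Delta=\tilde O(1)$ and $r\le R^{1/3}$, then $N=\tilde\Theta(R)$.*

For larger $r$, the second term of Theorem 2 dominates. To show that it is needed, call $G$ *$t$-routable* if each ordered pair of solutions can be assigned a random path joining them, such that

- every path has at most $t$ vertices, and
- when the two endpoints are independent and uniform, each solution lies on the path with probability at most $t/n$.

A vertex-transitive graph is $t$-routable with $t$ equal to its diameter plus one. Indeed, a uniformly chosen shortest path between uniform endpoints contains every solution with the same probability.

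**Theorem 3.** *If $G$ is $t$-routable, then*

$$N\ge c_4\,\frac{r^2n^{1/6}}{t^3\ell}\qquad\text{and}\qquad R\ge c_4\,\frac{\sqrt n}{t\Delta\ell^6}.$$

Theorem 1, with $\Phi\le\Delta\sqrt n$, supplies matching upper bounds. For $R$, apply it with $\sigma=0$ and $\delta=1/2$.

**Corollary 2.** *If $G$ is $t$-routable and $t,\Delta=\tilde O(1)$, then $R=\tilde\Theta(\sqrt n)$ and, at every noise level,*

$$N=\tilde\Theta\big(R+r^2R^{1/3}\big).$$

The instances that prove Theorem 3 have only one $\delta$-local optimum, so the difficulty does not come from multimodality.

## 5 ILLUSTRATIVE EXAMPLES

**Binary and sequencing decisions.** Consider binary vectors with single-coordinate flips, or permutations with pairwise interchanges. Both graphs are vertex-transitive, with degree and diameter $\tilde O(1)$. Corollary 2 gives

$$N=\tilde\Theta\big(\sqrt n+r^2n^{1/6}\big).$$

At $r=n^{1/6}$, accurate estimation of every visited solution costs about $n^{5/6}$ observations, while CSM uses about $n^{1/2}$. The same formula holds for the cube-connected cycles, which are vertex-transitive with degree three and diameter $O(\ell)$. Hence the exponent $1/3$ cannot be lowered even when $\Delta=3$.

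**Integer lattices.** Let $\Theta=\{1,\dots,k\}^d$ with fixed $d\ge2$ and coordinate neighbors. The example of Pichitlamken and Nelson (2001) has this form with $d=2$. Every $P$ with $|P|\le n/2$ has at least $|P|^{1-1/d}$ outgoing edges (Bollobás and Leader 1991), so $\sqrt n\le\Phi\le2d\sqrt n$. Therefore $N=\tilde\Theta(\sqrt n)$ whenever $r\le n^{1/6}$. We do not claim that our bound is sharp on lattices at higher noise levels.

**Trees.** Splitting a tree into a centroid and the remaining components gives $\Phi\le2\Delta$. For bounded $\Delta$, the entire search costs $\tilde O(1+r^2)$ observations, about as much as one selection step.

## 6 THE FUTURE

For small neighborhoods, we have shown that the factor $\sigma^2/\delta^2$ need only be paid on about $R^{1/3}$ solutions. Crude estimates suffice for the others, provided they are remembered. In the worst case over neighborhood structures, no procedure can do substantially better.

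Three questions remain. First, our results concern worst-case orders of growth, and we have not tested CSM numerically. Optimal partitions may be hard to compute, although the partition into single solutions already attains the rates of Corollary 2.

Second, the exact cost on a particular graph lies between the bounds of Proposition 2 and Theorem 2. We have determined it only in the cases above.

Third, some dependence on $\Delta$ is to be expected. When all solutions are neighbors the problem is ordinary selection, whose cost is proportional to $n/\delta^2$ (see Mannor and Tsitsiklis 2004 for Bernoulli outputs). The best dependence on $\Delta$ is open.

## APPENDIX A: PROOF OF THEOREM 1

**Estimates.** Fix $x$ and a tolerance $\eta$, and assume $\sigma(x)>0$, the other case being trivial. Given $S^2$, the estimation error is normal with mean zero and variance at most $\sigma^2(x)\eta^2/(3\nu S^2)$. A standard normal $Z$ satisfies $\Pr\{|Z|>a\}\le e^{-a^2/2}$, and $\nu S^2/\sigma^2(x)$ is $\chi^2_\nu$. Hence the tolerance is missed with probability at most

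$$\mathrm E\,e^{-3\chi^2_\nu/2}=2^{-\nu}\le\alpha/(2n).$$

The expected sample size is at most $2\nu+3\nu\sigma^2/\eta^2$.

Regard all $2n$ estimates as generated in advance, independently of the marks. With probability at least $1-\alpha$, all of them meet their tolerances. Call this event $\mathcal E$. On $\mathcal E$ we have $|F-Y|\le m\delta/2$ everywhere.

**Validity.** Assume $\mathcal E$. If Lift stops the procedure, then every neighbor $y$ of $z$ satisfies

$$g(y)-g(z)\le F(y)-F(z)+\delta/2\le\delta.$$

If Lift($x$) finishes without stopping, then $F(z)>F(x)+m\delta\ge Y(x)+m\delta/2$. Consequently,

$$Y(w)\le Y(x)\ \text{ implies }\ F(w)<F(z). \tag{2}$$

We show that the following invariant is maintained: $z\in U$, and each element of $U$ with a neighbor outside $U$ has a value of $F$ below $F(z)$. It holds initially. During a round, $F(z)$ never decreases and every jump lands in $U$. Thus $z$ never has a neighbor outside $U$, and it stays in $U$.

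By (2), every position of $z$ during *Exploration* has $Y(z)>\theta$. The incumbent begins that step in an open part. If it jumps to $x$, then $x$ belongs to $\Gamma(P)$ for an open $P$, so the part containing $x$ is open. If it moves from an open part $P$ to $y\notin P$, then $y\in\Gamma(P)$, so the part containing $y$ is open.

The incumbent therefore ends in an open part $P$. Applying (2) again shows that $F<F(z)$ on $\Gamma(P)$. An element of the new $U$ with a neighbor outside it either lies in $\Gamma(P)$ or has a neighbor outside the old $U$. This restores the invariant.

In particular, the new $U$ contains $z$ and all its neighbors, so it is not a single solution. Since $|U|$ at least halves in each round, the procedure must stop inside Lift. This proves (1).

**Cost.** Whether or not $\mathcal E$ holds, there are at most $\ell$ rounds. In a given round, condition on all estimates and all earlier marks. Order the parts $P_1,P_2,\dots$ by decreasing value of $\max_{\Gamma(P)}Y$, and write $b_i=b(P_i)$. The maximum for $P_i$ can exceed $\theta$ only if none of $P_1,\dots,P_i$ is marked. The expected total of $b$ over such parts is therefore at most

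$$\sum_ib_i\,e^{-(b_1+\dots+b_i)/B}\le\int_0^\infty e^{-u/B}\,du=B.$$

Every opened part except the first is of this kind, because the solution that causes it to be opened lies in its own set $\Gamma$. The first opened part has $b\le B$. The expected total of $b$ over marked parts is $\sum_ib_i^2/B=B$.

Since $|\Gamma(P)|\le2b(P)$, a round requests at most $6\Phi$ coarse estimates in expectation. It requests at most $2(2+2m\Delta)\le8m\Delta$ fine estimates. Whether an estimate is ever requested does not depend on its own data. The expected number of observations is thus at most

$$\ell\,\big[\,6\Phi\,(2\nu+48\nu r^2/m^2)+8m\Delta\,(2\nu+48\nu r^2)\,\big].$$

Finally, $\Phi/m^2\le\Delta^{2/3}\Phi^{1/3}$, and $\Phi\ge\Delta/2$ gives $m\Delta\le2\Delta^{2/3}\Phi^{1/3}\le4\Phi$. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

We build a random path that is hard to follow, using a hierarchical decomposition of the kind introduced by Räcke (2002); see also Bienkowski, Korzeniowski and Räcke (2003). We use the following theorem of Linial, London and Rabinovich (1995) and Aumann and Rabani (1998), which extends Leighton and Rao (1999).

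> Suppose that demands are specified between pairs of vertices in a graph with at most $n$ vertices. If the demand separated by each cut is at most $\lambda$ times the number of edges in that cut, then all demands can be routed simultaneously, as fractional flows, with load $O(\lambda\log n)$ on every edge.

Fix a connected $U$ with $\Phi(U)=\Phi$. In Steps 1–3, only edges inside $U$ are counted, and $b(A)$ is the number of edges between $A$ and $U\setminus A$.

**Step 1: A hierarchy of clusters.** Let $\varphi(k)=1+(\log_2k)/\ell$, which lies in $[1,2]$ for $1\le k\le n$. Starting from $U$, partition each cluster $C$ with $|C|\ge2$ into *children* $D$ of size at most $|C|/2$. Choose the children to minimize $\sum_Db(D)\varphi(|D|)$. Each solution lies in at most $2\ell$ clusters.

Let $w_C(x)$ be the number of edges at $x$ that leave the child of $C$ containing $x$. For nonempty $A\subset C$ with $|A|\le|C|/2$, let $e(A)$ count the edges between $A$ and $C\setminus A$. We claim that

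$$w_C(A)\le12\,\ell\,e(A). \tag{3}$$

Let $o(A)$ count the edges from $A$ to $U\setminus C$. If $C\ne U$, splitting $C$ into $A$ and $C\setminus A$ changes its parent's objective by at most $4e(A)-o(A)/\ell$. Minimality gives $o(A)\le4\ell e(A)$, and this is trivial for $C=U$.

Now replace the children $D$ of $C$ by $A$ and the nonempty sets $D\setminus A$. The part $A$ contributes at most $2o(A)+2e(A)$. The other parts lose at least $w_C(A)$ in total, and they gain at most $2e(A)$ from newly cut edges. Minimality gives $w_C(A)\le2o(A)+4e(A)$, which proves (3).

**Step 2: A measure.** We use Frostman's construction on the tree of clusters. Put $W(C)=b(C)^2$ for singletons. For the other clusters, with sums taken over children, put

$$W(C)=\min\Big\{b(C)^2,\sum_DW(D)\Big\}\quad(C\ne U),\qquad W(U)=\sum_DW(D).$$

Then $W(U)=\sum_Pb(P)^2$ for some balanced partition of $U$. Hence $B=\sqrt{W(U)}$ satisfies $\Phi\le B\le w_U(U)$.

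Give $U$ mass $B^2$, and divide each cluster's mass among its children in proportion to $W$. From now on, set $b(U)=B$. The resulting measure $\mu$ on $U$ satisfies

$$\mu(C)\le b(C)^2\quad\text{for every cluster }C. \tag{4}$$

**Step 3: Paths within clusters.** Join each cluster $C\ne U$ to its parent by a *link* of weight $b(C)$. Label the link with the distribution of the endpoint in $C$ of a uniformly chosen edge leaving $C$. Join $U$ to an absorbing state by a link of weight $B$, labeled with $w_U/w_U(U)$.

Let $d(C)$ be the total weight of the links at $C$, and let $\pi_C$ be the weighted average of their labels. For $|C|\ge2$ we have $d(C)\pi_C\le2w_C$. Place demand $d(C)\pi_C(p)\pi_C(q)$ on each ordered pair $p,q\in C$. By (3), the demand separated by any cut of $C$ is at most $48\ell$ times the number of edges in the cut.

The flow theorem therefore gives random paths $\gamma_C(p,q)$ inside $C$ such that, for independent $p,q\sim\pi_C$ and every $x$,

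$$d(C)\Pr\{x\in\gamma_C(p,q)\}\le\kappa=O(\Delta\ell^2). \tag{5}$$

One-vertex paths contribute at most $2\Delta$ to the left side, and (5) also holds for singleton clusters.

**Step 4: The random objective.** Start with $C_0=U$ and a point $p_0$ drawn from the label of the absorbing link. At time $s$, choose a link at $C_s$ with probability proportional to its weight, and draw $p_{s+1}$ from its label. Append the path $\gamma_{C_s}(p_s,p_{s+1})$, and cross the link. Stop on absorption. Given the past, $p_{s+1}$ has distribution $\pi_{C_s}$.

The appended paths form a walk $y_0,\dots,y_L$ in $G$. Let $f(x)$ be the last index at which the walk visits $x$. If it never does, let $f(x)=-\mathrm{dist}_G(x,y_0)$. The only local maximum of $f$ is $y_L$.

For clusters $C$ and $D$, define

$$\rho(C,D)=\sum_{A\supseteq C\cup D}\frac1{b(A)},$$

where the sum is over clusters. Starting from $C$, the expected number of visits to $D$ is $d(D)\rho(C,D)$. To verify this, let $C^+$ be the parent of $C$, and take $\rho=0$ at the absorbing state. Then

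$$b(C)\big[\rho(C,D)-\rho(C^+,D)\big]=\mathbb 1(D\subseteq C).$$

The weighted differences over all links at $C$ thus sum to $\mathbb 1(C=D)$. This is the linear system for the expected number of visits divided by $d(D)$.

Write $u$ for the cluster $\{u\}$. By (4), $\mu(A\cap A')\le b(A)b(A')$ for all clusters $A,A'$. Hence

$$\sum_u\mu(u)\rho(D,u)\rho(u,D')=\sum_{A\supseteq D}\ \sum_{A'\supseteq D'}\frac{\mu(A\cap A')}{b(A)b(A')}\le4\ell^2. \tag{6}$$

**Step 5: The rest of the walk is hard to predict.** For linked clusters $C'$ and $C$, let $\lambda_{C'C}(x)$ be the weight of their link times $\Pr\{x\in\gamma_C(p,q)\}$. Here $p$ is drawn from the link's label and $q\sim\pi_C$ independently. By (5),

$$\sum_{C',C}\lambda_{C'C}(x)\le2\ell\kappa.$$

Suppose that $C_s=\{u\}$, and let $Z_s$ be the set of solutions on the paths appended after time $s$. This set contains $u$ and $y_L$. The expected number of subsequent crossings from $C'$ to $C$ is the link's weight times $\rho(u,C')$. Therefore

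$$\Pr\{x\in Z_s\mid\text{past}\}\le H(u,x):=\sum_{C',C}\rho(u,C')\lambda_{C'C}(x). \tag{7}$$

Let $a_s=\mu(u)/d(u)$ if $C_s=\{u\}$, and let $a_s=0$ if $C_s$ is not a singleton. Then

$$\mathrm E\sum_sa_s=\sum_u\mu(u)\rho(U,u)=B.$$

Put $V(x)=\sum_sa_sH(C_s,x)$, summing over visits to singletons. By (6), the expectation of $V(x)$ from any starting cluster is at most $K=8\ell^3\kappa$. Expanding $V(x)^j$ over ordered times and using the Markov property gives $\mathrm E\,V(x)^j\le j!K^j$; this is Khas'minskii's argument. Thus $\mathrm E\,e^{V(x)/(2K)}\le2$, and

$$\mathrm E\max_xV(x)\le2K\ln(2n)=O(\Delta\ell^6). \tag{8}$$

**Step 6: The bound.** Take an algorithm that, on every input, succeeds with probability at least $2/3$ and uses at most $R'$ expected evaluations. Let it also evaluate its answer, and let $x_1,x_2,\dots$ be its evaluations on $f$.

Suppose that $C_s=\{u\}$. Let $f_s$ be the objective built from the walk up to time $s$, so that $f_s=f$ outside $Z_s$. Run the algorithm on $f_s$ with the same random seed. Call an evaluation in this run *early* if the sum of $H(u,\cdot)$ up to and including it is at most $1/3$. Let $E_s$ be the event that an early evaluation lies in $Z_s$. By (7), $E_s$ has probability at most $1/3$, given the past and the seed.

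The two runs evaluate the same solutions up to and including the first one in $Z_s$. A successful run on $f$ evaluates $y_L\in Z_s$. It follows that

$$\mathbb 1(\text{success})\le\mathbb 1(E_s)+3\sum_iH(u,x_i).$$

Multiply by $a_s$, sum over $s$, and take expectations. The algorithm's guarantees hold conditionally on the entire construction, so

$$\tfrac23B\le\tfrac13B+3(R'+1)\,\mathrm E\max_xV(x).$$

Finally, $R'\ge1/3$. Indeed, there are two objectives with different unique local maxima, so a correct algorithm must evaluate something with probability at least $1/3$. Together with (8), this gives $\Phi\le B=O(\Delta\ell^6R')$. ∎

## APPENDIX C: PROOFS FOR SECTION 4

**Proof of Proposition 2.** Given an integer-valued $f$, apply a valid procedure to $g=2\delta f$, generating the noise artificially. It reports an exact local maximum with probability at least $2/3$, so $N\ge R$.

Next, take adjacent solutions $u$ and $w$. The objectives $-2\delta\,\mathrm{dist}(\cdot,u)$ and $-2\delta\,\mathrm{dist}(\cdot,w)$ differ by at most $2\delta$, and they have different unique $\delta$-local optima. Each observation contributes at most $2/r^2$ to the relative entropy between the two runs. Validity requires total relative entropy at least $(\ln2)/3$. Hence $N\ge r^2(\ln2)/6\ge r^2/9$. ∎

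Theorem 3 uses a noisy counterpart of Step 6.

**Lemma 1.** *Let $\sigma>0$, and let $g$ be a random objective with a unique $\delta$-local optimum $x^*$. For $s=1,\dots,S$, let $g_s$ be an objective measurable with respect to a sigma-field $\mathcal F_s$. Suppose that $\Pr\{x^*=x\mid\mathcal F_s\}\le1/6$ for all $x$, and put*

$$v_s(x)=\mathrm E\big[(g(x)-g_s(x))^2\mid\mathcal F_s\big].$$

*Then*

$$N\cdot\mathrm E\max_x\sum_sv_s(x)\ge S\sigma^2/27.$$

*Proof.* Fix a valid procedure and an index $s$, and let all variances equal $\sigma^2$. Let $x_1,x_2,\dots$ be the solutions observed. Interrupt the procedure just before an observation would make $\sum_iv_s(x_i)$ exceed $\sigma^2/9$.

Let $\mathbb P$ be the joint law of the instance and the interrupted run when the observation means are $g$. Let $\mathbb Q$ be the joint law when the means are $g_s$. Under $\mathbb Q$, the run is conditionally independent of $g$ given $\mathcal F_s$. Hence

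$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2\sigma^2}\,\mathrm E_{\mathbb Q}\sum_iv_s(x_i)\le\frac1{18}.$$

By Pinsker's inequality, the total variation distance is at most $1/6$.

The event of reporting $x^*$ without interruption has $\mathbb Q$-probability at most $1/6$, and so has $\mathbb P$-probability at most $1/3$. By validity, interruption has $\mathbb P$-probability at least $1/3$. The full run on $g$ therefore satisfies $\mathrm E\sum_iv_s(x_i)\ge\sigma^2/27$.

Now sum over $s$, and use the bound on the expected number of observations conditionally on the instance. ∎

**Proof of Theorem 3.** Consider any part $P$ of a balanced partition of $\Theta$. A path with uniform endpoints starts in $P$ and ends outside it with probability at least $|P|/(2n)$. It then contains one of at most $b(P)$ boundary solutions of $P$. Thus $b(P)\ge|P|/(2t)$, and $\Phi\ge\sqrt n/(2t)$. Proposition 1 gives the bound on $R$.

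For the bound on $N$, assume $\sigma>0$ and let $M=\lfloor(n/t)^{1/6}\rfloor$ and $k=M^2$. If $M\le1$, Proposition 2 suffices, so assume $M\ge2$. In particular, $n\ge64$.

*Construction.* Draw $z_0$ uniformly. For $s=1,\dots,M$, do the following.

1. Draw independent uniform solutions $e_{s,1},\dots,e_{s,k}$.
2. Join $z_{s-1}$ to each of them by an independent path from the routing. Let $T_s$ be the union of these paths.
3. Choose one of the $k$ paths uniformly. Call it $P_s$, and call its far endpoint $z_s$.

Assign heights in the following order, with later assignments overwriting earlier ones.

- Every $x$ receives $-\mathrm{dist}_G(x,z_0)$.
- For $s=1,\dots,M$, first each $x\in T_s$ receives $2ts-\mathrm{dist}_{T_s}(x,z_{s-1})$. Then the $j$th vertex of $P_s$ receives $2ts+j$.

Let $g$ be $2\delta$ times the final height.

Each assignment uses only heights greater than all earlier ones. Within an assignment, every solution except the highest has a neighbor one unit higher. The highest solution is overwritten by the next assignment, if there is one. Hence $z_M$ is the only $\delta$-local optimum.

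For $1\le s<M$, let $\mathcal F_s$ describe the construction through $T_s$, excluding the choice of $P_s$. Let $g_s$ be the objective at that stage. Given $\mathcal F_s$, the solution $z_M$ is uniform, so Lemma 1 applies with $S=M-1$.

*Information.* The difference $|g-g_s|$ is at most $8tM\delta$ everywhere. Outside $T_{s+1}\cup\dots\cup T_M$, it is at most $4t\delta$ and vanishes off $T_s$.

Let $\psi(e,x)$ be the probability that $x$ belongs to a union of $k$ routed paths from $e$ to independent uniform endpoints. For uniform $e$, its mean is at most $kt/n$. We have

$$\Pr\{x\in T_{s+1}\mid\mathcal F_s\}=\frac1k\sum_i\psi(e_{s,i},x).$$

For $j\ge s+2$, the starting point of $T_j$ is uniform and independent of $\mathcal F_s$. Thus $\Pr\{x\in T_j\mid\mathcal F_s\}\le kt/n$. Using $k=M^2$, we obtain

$$\sum_sv_s(x)\le64t^2\delta^2\Big[\sum_s\mathbb 1(x\in T_s)+\sum_{s,i}\psi(e_{s,i},x)+\frac{M^6t}n\Big].$$

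The last term in brackets is at most $1$. The second is a sum of independent variables in $[0,1]$, with total mean at most $M^5t/n\le1$. The first splits into two sums of this kind, over even and odd $s$, each with mean at most $M^3t/n\le1$.

Any such sum $X(x)$ satisfies $\mathrm E\,e^{X(x)}\le e^2$, so $\mathrm E\max_xX(x)\le\ln n+2$. Consequently,

$$\mathrm E\max_x\sum_sv_s(x)=O(t^2\delta^2\ell).$$

Lemma 1 now gives $N=\Omega\big(r^2M/(t^2\ell)\big)$. Since $M\ge\tfrac12(n/t)^{1/6}$, the theorem follows. ∎
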